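# THE FAILURE PROBABILITY OF PROGRESSIVE GLOBAL RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

The probability that Devroye's progressive global random search has found no $\epsilon$-optimal point after $n$ evaluations is studied. For a continuous function on $[0,1]^d$, purely global sampling, and radius factors $\gamma_n\downarrow0$ with $n\gamma_n^d\to\infty$, the $n$-th root of this probability is shown to have an explicit limit. The limit is zero if the function has no plateau, so that convergence is then faster than exponential. For a $C$-Lipschitz function and a fixed factor $\gamma\le 1/(2C)$, the $n$-th root is determined up to absolute constants for all $n$, $\epsilon$ and $d$. In that setting the probability is $n^{-n/d}e^{O(n)}$ for Morse functions with $d\ge2$. Local search steps and noisy evaluations are also treated.

*Key words:* Global Optimization, Random Search, Large Deviations, Rate of Convergence, Lipschitz Functions, LIPO.

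## 1. Introduction

Let $Q$ be a continuous function on $B=[0,1]^d$ with minimum $q_{\min}$, and let $X_n^*$ be the best of the first $n$ points evaluated by a random search. The reliability of the search is measured by

$$P_n=\mathbf P\{Q(X_n^*)>q_{\min}+\epsilon\}.$$

Crude search, which draws independent uniform points, has $P_n=(1-v)^n$, where $v$ is the volume of the $\epsilon$-optimal set. The progressive search of Devroye [3] removes a sphere around each evaluated point. Its radius is $\gamma_n$ times the excess of the value there over the best value. With probability $\alpha_n$ the next point is uniform on what remains, and otherwise it comes from a local search. Theorem 1 of [3] states that

$$P_n\le\exp\Big(-K_1\sum_{i=N+1}^n\alpha_i\Big)\tag{1}$$

if $\gamma_n\to0$, or if $Q$ is $C$-Lipschitz and eventually $\gamma_n\le1/C$. In the Lipschitz case $K_1$ is of order $\epsilon^d$, so (1) shows no gain over crude search.

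The case $\alpha_n=1$, $\gamma_n=1/C$ is now known as LIPO. Malherbe and Vayatis [8] prove that it satisfies $P_n\le(1-v)^n$. Under a growth condition at a unique minimizer they obtain a much better dependence on $\epsilon$, but for fixed $\epsilon$ their bounds on $P_n$ remain exponential in $n$. The guarantees of Fourati et al. [4, 5] for variants with unknown $C$ rest on a comparison with crude search. Baritompa et al. [2] study the closely related pure localisation search for a class of univariate functions. Superexponential (Poisson) tails are known for pure adaptive search, an idealized method that samples directly from the unknown set of improving points [11, 12].

In this paper we find the true decay of $P_n$ for the algorithm of [3]. If $\gamma_n$ is nonincreasing and $\gamma_n^d\sum_{i\le n}\alpha_i\to\infty$, the best exponent in (1) depends only on the plateaus of $Q$. Without plateaus, any $K_1<1$ is valid for large $n$, whatever $\epsilon$ and $d$ are. If also $\alpha_n=1$, every $K_1<\infty$ is valid. For purely global search of a Lipschitz function with a fixed $\gamma<1/C$, we give matching upper and lower bounds on $P_n^{1/n}$.

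These bounds involve an integral. The idea of counting spheres of unequal radii by an integral comes from the theory of certified optimization, due to Hansen, Jaumard and Lu [6], Bachoc, Cesari and Gerchinovitz [1] and Zhao [13]. Their integrand depends on the height above the minimum, whereas ours depends on the spacing of neighboring quantiles of $Q$. Our results concern the tail of the randomized method. They make no claim of superiority over deterministic methods [9, 10], which reach a given accuracy after a bounded number of steps.

Continuous functions are treated in Section 2, Lipschitz functions in Section 3, and noisy evaluations in Section 4. The proofs are in the Appendix.

## 2. Progressive search of continuous functions

Write $D=Q-q_{\min}$, $\Omega=\max_B D$ and $V(t)=\operatorname{vol}\{x\in B\mid D(x)\le t\}$. Throughout, $0<\epsilon<\Omega$, $v=V(\epsilon)$, $0\le\alpha_n\le1$, and *the sequence $\{\gamma_n\}$ is positive and nonincreasing*. Let $S(x,r)$ be the closed Euclidean sphere with center $x$ and radius $r$. The algorithm is as follows.

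(i) Draw $X_1$ uniformly from $B$.

(ii) Given $X_1,\dots,X_n$, put $M_n=\min_{i\le n}Q(X_i)$ and

$$A_n=B\setminus\bigcup_{i=1}^nS\big(X_i,\gamma_n(Q(X_i)-M_n)\big).$$

(iii) With probability $\alpha_n$, take a *global step*: draw $X_{n+1}$ uniformly from $A_n$ (from $B$ if $A_n$ is a null set). Otherwise take a *local step*: choose $X_{n+1}\in B$ by any randomized rule based on the past. Return to (ii).

As in [3], we assume that

$$\gamma_n\to0,\quad\text{or}\quad Q\text{ is }C\text{-Lipschitz and }\gamma_n\le1/C\text{ for all large }n.\tag{2}$$

A *plateau* is a set $\{D=t\}$ of positive volume. Define

$$p_\epsilon=\sup_{t>\epsilon}\frac{\operatorname{vol}\{D=t\}}{V(t)}.$$

Then $p_\epsilon\le1-v$, and $p_\epsilon=0$ exactly when there is no plateau above the level $\epsilon$.

**Theorem 1.** *Let $Q$ be continuous, let (2) hold, and let*

$$\gamma_n^d\sum_{i=1}^n\alpha_i\to\infty.\tag{3}$$

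(a) *For every $\theta\in(p_\epsilon,1)$ there is an $n_0$, independent of the local rule, such that*

$$P_n\le\prod_{i=1}^{n-1}\big(1-(1-\theta)\alpha_i\big),\qquad n\ge n_0.\tag{4}$$

(b) *Let $\theta=0$ or $0<\theta<p_\epsilon$, and let every local step repeat $X_1$. Then $P_n$ is at least a positive constant times the product in (4).*

*In particular, if $\alpha_n=1$ for all $n$, then*

$$\lim_{n\to\infty}P_n^{1/n}=p_\epsilon .$$

Thus (1) holds for large $n$ with every $K_1<1-p_\epsilon$. When $\alpha_n\to0$, no $K_1>1-p_\epsilon$ works for all local rules.

For constant $\gamma_n$, condition (3) is just the assumption $\sum\alpha_n=\infty$ of [3]. For decreasing $\gamma_n$, some such condition is needed. If $n\gamma_n^d\to0$, the excluded volume vanishes and global steps behave like crude search, as is observed in [3].

The next theorem gives a rate. It uses the concentration function

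$$w(h)=\sup_t\operatorname{vol}\{D>\epsilon,\ t\le D\le t+h\}.$$

**Theorem 2.** *Let $Q$ be continuous, let (2) hold, and let $\alpha_n=1$ for all $n$. There is an $N$, depending on $Q$, $\epsilon$ and $\{\gamma_n\}$, such that for all $n>N$,*

$$P_n\le\Big(\frac{37\,w(h_n)}{V(\epsilon/2)}\Big)^{n-N},\qquad h_n=\frac{3\sqrt d}{\gamma_n(n-N)^{1/d}}.$$

If $D(X_1)$ has a bounded density on $(\epsilon,\Omega]$, this gives

$$P_n^{1/n}=O\big(1/(\gamma_nn^{1/d})\big).\tag{5}$$

No modulus of continuity appears in (5). In the proof it affects only $N$. The next section shows that the order (5) cannot be improved in general.

## 3. Progressive search of Lipschitz functions

Let $T(u)=\min\{t\ge0\mid V(t)\ge u\}$, $0\le u\le1$, be the quantile function of $D(X_1)$. For $s,z>0$ define

$$J(s)=\int_{ve^s}^1\Big(\frac{\sqrt d}{T(u)-T(ue^{-s})}\Big)^d\,du,\qquad \Theta(z)=\sup\{s\in(0,1]\mid J(s)>z\}.$$

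Here $1/0=\infty$, $\sup\emptyset=0$, and $J(s)=0$ if $ve^s\ge1$. The function $J$ is nonincreasing. Put $\Gamma_n=\sum_{i=1}^n\gamma_i^d$.

**Theorem 3.** *Let $Q$ be $C$-Lipschitz, let $\alpha_n=1$ for all $n$, and put $K=5000$.*

(a) *If $N\ge0$ and $\gamma_i\le1/C$ for all $i\ge\max(N,1)$, then*

$$P_n\le\big[K\,\Theta\big((n-N)\gamma_n^d\big)\big]^{n-N},\qquad n>N.$$

(b) *If $\kappa=1-\gamma_1C>0$, then*

$$P_n\ge\big[\kappa\,\Theta(\Gamma_n)/K\big]^n,\qquad n\ge1.$$

*In particular, if $\gamma_n=\gamma\le1/(2C)$ for all $n$, then for all $n$, $\epsilon$ and $d$,*

$$\frac{\Theta(n\gamma^d)}{2K}\le P_n^{1/n}\le K\,\Theta(n\gamma^d).\tag{6}$$

Up to an absolute factor, the root in (6) therefore depends on $Q$ only through the distribution of its values. The number and shape of the basins play no further role. We have not optimized $K$. The upper bound is informative only when $\Theta<1/K$, so it complements the rates of [8] at a fixed confidence level.

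The proof of (b) shows how the search can fail. It stays in a layer of relative volume $s$ around the current best level, at a cost of order $s$ per step, and moves to a lower layer when the spheres fill the present one. All layers together hold about $J(s)/\gamma^d$ points.

For the asymptotic behavior, let

$$H=\int_v^1\frac{du}{(uT'(u))^d}\in(0,\infty].$$

If $D(X_1)$ has a density $f$ on $(\epsilon,\Omega]$, the substitution $u=V(t)$ gives $H=\int_\epsilon^\Omega f^{d+1}V^{-d}\,dt$.

**Corollary.** *Let $Q$ be $C$-Lipschitz, $\alpha_n=1$, $\kappa=1-\gamma_1C>0$ and $n\gamma_n^d\to\infty$. Suppose that $\Gamma_n\le An\gamma_n^d$ for a constant $A$. Then*

$$\frac{\kappa\sqrt d}{K}\Big(\frac HA\Big)^{1/d}\le\liminf_n\gamma_nn^{1/d}P_n^{1/n}\le\limsup_n\gamma_nn^{1/d}P_n^{1/n}\le K\sqrt d\,H^{1/d}.$$

*Consequently, $H<\infty$ if and only if*

$$\log P_n=-\frac nd\log(n\gamma_n^d)+O(n).\tag{7}$$

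The growth conditions hold when $\gamma_n^d$ is proportional to $n^{-a}$ with $0\le a<1$, or to $1/\log(en)$. For constant $\gamma<1/C$ and $H<\infty$, it follows from (7) that the least $n$ with $P_n\le\delta$ is

$$(1+o(1))\,\frac{d\log(1/\delta)}{\log\log(1/\delta)},\qquad\delta\to0.$$

The leading term does not involve $Q$, $\epsilon$ or $\gamma$.

**Example** (i) Let $d\ge2$, and let $Q$ extend to a smooth function near $B$ whose critical points are nondegenerate. By the Morse lemma, $f$ is bounded apart from logarithmic singularities at saddle values when $d=2$. Hence $H<\infty$, and $P_n=n^{-n/d}e^{O(n)}$ for constant $\gamma<1/C$.

(ii) Let $Q(x)=\max_k x_k$, $\epsilon\le e^{-2}$ and $\gamma_n=\gamma\le\frac12$. For $s\le 1$,
$$J(s)=d^{d/2}\big(d\log(1/\epsilon)-s\big)\big(1-e^{-s/d}\big)^{-d}.$$
By (6), $P_n^{1/n}$ is within an absolute factor of
$$\min\big\{1,\ d^{3/2}\gamma^{-1}\big(\log(1/\epsilon)/n\big)^{1/d}\big\}.$$

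(iii) Let $Q(x)=1+\operatorname{sgn}(2x_1-1)|2x_1-1|^r$ with $r>1+1/d$, and let $\epsilon<1$. Then $T(u)-T(ue^{-s})$ is of order $s(|u-\frac12|+s)^{r-1}$, so $J(s)$ is of order $s^{1-rd}$ as $s\to0$. For constant $\gamma<1/C$ we get $P_n=n^{-n/(rd-1)}e^{O(n)}$. A sufficiently flat critical level thus changes the exponent.

## 4. Minimization of the empirical risk

Suppose now that $Q(x)=\mathbf E\,q(x,Y_1)$ is accessible only through

$$Q_\lambda(x)=\lambda^{-1}\sum_{j=1}^\lambda q(x,Y_j),$$

where the $Y_j$ are independent, identically distributed, and independent of the randomization used by the search. Following [3], we replace $Q$ by $Q_{\lambda_n}$ in step (ii), and let $X_n^*$ minimize $Q_{\lambda_n}$ over $X_1,\dots,X_n$. Convergence of this procedure is proved in [3] without a bound on $P_n$. With enough observations, the superexponential decay persists.

**Theorem 4.** *Let $q$ be bounded and measurable, and let the functions $q(\cdot,y)$ be equicontinuous on $B$. If $\alpha_n=1$, $\gamma_n\to0$, $n\gamma_n^d\to\infty$ and $\lambda_n/n\to\infty$, then*

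$$\limsup_nP_n^{1/n}\le\sup_{t\ge\epsilon}\frac{\operatorname{vol}\{D=t\}}{V(t)}.$$

## Appendix

Write $m_i=\min_{l\le i}D(X_l)$. *Step $i$* is the step that produces $X_{i+1}$. We use two elementary facts.

First, a subset of $B$ whose points are more than $r$ apart has at most $\lceil\sqrt d/r\rceil^d$ elements. To see this, divide $B$ into cubes of diameter at most $r$.

Second, under (2) and with exact evaluations, for each $h>0$ there is an $N(h)\ge1$ such that for all $i\ge N(h)$ and all positions of the points,

$$A_i\supseteq\{D<m_i-h\}\quad\text{and}\quad\gamma_i\Omega\le\sqrt d.\tag{8}$$

If $\gamma_i\to0$, this follows from uniform continuity, since the radii are at most $\gamma_i\Omega$. If $\gamma_iC\le1$, then $\Omega\le C\sqrt d$, and each $y\in B$ in the sphere around $X_l$ satisfies

$$D(y)\ge D(X_l)-\gamma_iC\big(D(X_l)-m_i\big)\ge m_i.\tag{9}$$

The first inequality in (9) is strict in the interior of the sphere.

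**Lemma A.1.** *There are numbers $\pi_h\in[0,1)$, $0<h<\epsilon$, with $\limsup_{h\to0}\pi_h\le p_\epsilon$ and the following property. Let $1\le N<n$. Suppose that for $N\le i<n$ the set $A_i$ is computed from a nonrandom function uniformly within $h/4$ of $Q$, which may depend on $i$. Suppose also that $A_i\supseteq\{D<m_i-h\}$ for these $i$. Then for $0<\sigma<1$,*

$$\mathbf P\{m_n>\epsilon\}\le\sigma^{-L_n}\prod_{i=N}^{n-1}\big(1-(1-\sigma)(1-\pi_h)\alpha_i\big),\qquad L_n=\Big(1+\frac{2\sqrt d}{\gamma_nh}\Big)^d+\frac\Omega h.$$

**Proof of Lemma A.1.** Put $E(m,h)=\{D>\epsilon,\ |D-m|\le h\}$ and

$$\pi_h=\sup_{\epsilon<m\le\Omega}\frac{\operatorname{vol}E(m,h)}{\operatorname{vol}E(m,h)+\operatorname{vol}\{D<m-h\}}.$$

If $h\to0$ and $m\to t\in[\epsilon,\Omega]$ along a sequence, then
$$\limsup\operatorname{vol}E(m,h)\le\operatorname{vol}\{D=t,\ D>\epsilon\},\qquad\liminf\operatorname{vol}\{D<m-h\}\ge\operatorname{vol}\{D<t\}>0.$$
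By compactness, $\limsup\pi_h\le p_\epsilon$.

Call step $i$, $N\le i<n$, *marked* if it is global and $X_{i+1}\notin E(m_i,h)$. Given a past with $m_i>\epsilon$, the step is marked with probability at least $\alpha_i(1-\pi_h)$.

On $\{m_n>\epsilon\}$, a marked step either lowers $m_i$ by more than $h$ or has $D(X_{i+1})>m_i+h$. There are at most $\Omega/h$ steps of the first kind. A point of the second kind has, at every later time $j<n$, a radius of at least
$$\gamma_j\big(D(X_{i+1})-m_j-h/2\big)>\gamma_nh/2.$$
Such points are therefore more than $\gamma_nh/2$ apart. Hence at most $L_n$ steps are marked on $\{m_n>\epsilon\}$.

Let $\nu_i$ count the marked steps before step $i$, and put $Z_i=\sigma^{\nu_i}I_{\{m_i>\epsilon\}}$. Then
$$\mathbf E\{Z_{i+1}\mid\text{past}\}\le Z_i\big(1-(1-\sigma)(1-\pi_h)\alpha_i\big).$$
The lemma follows from $Z_N\le1$ and $Z_n\ge\sigma^{L_n}I_{\{m_n>\epsilon\}}$. ∎

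**Proof of Theorem 1.** (a) Fix $\theta'\in(p_\epsilon,\theta)$, and choose $h$ and $\sigma$ with $(1-\sigma)(1-\pi_h)\ge1-\theta'$. For $0\le\alpha\le1$,

$$\frac{1-(1-\theta')\alpha}{1-(1-\theta)\alpha}\le e^{-(\theta-\theta')\alpha}.$$

By Lemma A.1 with $N=N(h)$, the ratio of $P_n$ to the product in (4) is at most

$$\theta^{-N}\sigma^{-L_n}\exp\Big(-(\theta-\theta')\sum_{i=N}^{n-1}\alpha_i\Big).$$

This tends to zero by (3), because $L_n=O(\gamma_n^{-d})$.

(b) For $\theta=0$, consider the event that $D(X_1)>\epsilon$ and all later steps are local.

For $0<\theta<p_\epsilon$, choose $t>\epsilon$ and $h>0$ such that $E=\{D=t\}$ has volume at least $\theta V(t+h)$. Put $F=\{D\le t+h\}\setminus E$. There is an $N$ such that for $i\ge N$, if $X_1\in E$ and no point has fallen in $F$, then $A_i$ contains almost all of $E$. Indeed, spheres centered in $E$ have radius zero. The interiors of the other spheres miss $E$, by uniform continuity or by (9). Step $i$ then enters $F$ with probability at most

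$$\alpha_i\frac{\operatorname{vol}F}{\operatorname{vol}F+\operatorname{vol}E}\le(1-\theta)\alpha_i.$$

The first $N$ points all lie in $E$ with probability at least $(\operatorname{vol}E)^N$, since all radii are zero as long as this continues. Multiplying these bounds proves (b). For $\alpha_n=1$ the product in (4) is $\theta^{n-1}$, which gives the last assertion. ∎

**Lemma A.2.** *Let $\xi_1,\dots,\xi_r$ be adapted random variables in $[0,\infty]$ with $\mathbf P\{\xi_i\le y\mid\text{past}\}\le p(1+2y)$ for all $y\ge0$. Suppose that on an event $E$, for every $y\ge1$, at most $r/y$ of them exceed $y$. Then $\mathbf P\{E\}\le(37p)^r$.*

**Proof of Lemma A.2.** On $E$ the $k$-th largest $\xi_i$ is at most $r/k$, so $\sum\sqrt{\xi_i}\le2r$. Also,

$$\mathbf E\{e^{-\sqrt{\xi_i}}\mid\text{past}\}=\int_0^\infty\mathbf P\{\xi_i\le t^2\mid\text{past}\}\,e^{-t}\,dt\le5p.$$

Markov's inequality gives $\mathbf P\{E\}\le(5e^2p)^r$, and $5e^2<37$. ∎

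**Proof of Theorem 2.** Take $N=N(\epsilon/2)$. For $N\le i<n$ put $\xi_i=|D(X_{i+1})-m_i|/h_n$ if $m_{i+1}>\epsilon$, and $\xi_i=\infty$ otherwise. When $m_i>\epsilon$, (8) gives $\operatorname{vol}A_i\ge V(\epsilon/2)$. Hence

$$\mathbf P\{\xi_i\le y\mid\text{past}\}\le(1+2y)\,w(h_n)/V(\epsilon/2).$$

Suppose that $m_n>\epsilon$. Let $0<s<\Omega$ and $x=\sqrt d/(\gamma_ns)$, so that $x\ge\Omega/s>1$. The points with $D(X_{i+1})>m_i+s$ are more than $\gamma_ns$ apart, so there are at most $(2x)^d$ of them. At most $\Omega/s\le x^d$ steps have $D(X_{i+1})<m_i-s$. Thus at most
$$(3x)^d=(n-N)(h_n/s)^d$$
steps have $|D(X_{i+1})-m_i|>s$. For $s\ge\Omega$ there are none. Apply Lemma A.2 with $r=n-N$. ∎

For Theorem 3 we label the points of $B$ by their quantiles, breaking ties by the first coordinate:

$$U(x)=\operatorname{vol}\{y\in B\mid D(y)<D(x),\ \text{or }D(y)=D(x)\text{ and }y_1\le x_1\}.$$

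This is the usual distributional transform, so $U(X_1)$ is uniform on $[0,1]$. Since $B$ is connected, $\{t<D<t'\}$ has positive volume whenever $0\le t<t'\le\Omega$. It follows that $D=T\circ U$, $T(1)=\Omega$ and $\{D>\epsilon\}=\{U>v\}$.

**Lemma A.3.** *For $s>0$ and every integer $l\ge1$, $J(ls)\le e^{ls}\,l^{-d}J(s)$.*

**Proof of Lemma A.3.** Put $\rho(u)=T(u)-T(ue^{-s})$. By convexity,

$$\big(T(u)-T(ue^{-ls})\big)^{-d}=\Big(\sum_{j=0}^{l-1}\rho(ue^{-js})\Big)^{-d}\le l^{-d-1}\sum_{j=0}^{l-1}\rho(ue^{-js})^{-d}.$$

Integrate over $ve^{ls}\le u\le1$ and substitute $ue^{-js}$ in the $j$-th term. ∎

**Proof of Theorem 3(a).** Put $u_0=1$, $m_0=\Omega$, $A_0=B$ and $u_i=\min_{l\le i}U(X_l)$, so that $m_i=T(u_i)$. For $N\le i<n$ define the *jump*
$$Z_i=\big|\log\big(U(X_{i+1})/u_i\big)\big|.$$
By (9), $A_i$ contains almost all of $\{U\le u_i\}$. Therefore

$$\mathbf P\{Z_i\le s\mid\text{past}\}\le1-e^{-2s}\le2s.\tag{10}$$

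We claim that on $\{m_n>\epsilon\}$, for all $s>0$,

$$\#\{i\mid Z_i>s\}\le4\,(4/\gamma_n)^d\,J(s/2).\tag{11}$$

Put $\sigma=s/2$. We may assume that $J(\sigma)<\infty$. Let $G$ be the integrand of $J(\sigma)$ on $[ve^\sigma,1]$, extended by zero, and let
$$g(y)=G(U(y))+G(e^\sigma U(y)).$$
Then $\int_Bg\le2J(\sigma)$.

Consider a step with $Z_i>s$. Let $u<u'$ be the two labels $u_i$ and $U(X_{i+1})$ in increasing order, and put $h=T(u')-T(u)$. We have $u>v$ and $u'>ue^{2\sigma}$, and the finiteness of $J(\sigma)$ forces $h>0$. We show that

$$T(u)<D(y)\le T(u)+\tfrac43h\quad\text{implies}\quad g(y)\ge\big(3\sqrt d/(4h)\big)^d.\tag{12}$$

Such a point has $U(y)>u$. If $U(y)\ge ue^\sigma$, then $T(U(y))-T(e^{-\sigma}U(y))\le\frac43h$, and the first term of $g$ suffices. Otherwise $e^\sigma U(y)<u'$, so $T(e^\sigma U(y))-T(U(y))\le h$, and the second term suffices.

Attach to the step a sphere of radius $\gamma_nh/3$. For an upward jump, center it at $X_{i+1}$. For a downward jump, center it at any point where $D=(m_i+m_{i+1})/2$. Within $B$, the values of $D$ on this sphere differ from the central value by at most $h/3$, so (12) applies.

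For $x\in B$ and $r\le\sqrt d$, shrinking $B$ toward $x$ shows that $\operatorname{vol}(B\cap S(x,r))\ge(r/\sqrt d)^d$. Since $\gamma_nh\le\Omega/C\le\sqrt d$, the integral of $g$ over each attached sphere is at least $(\gamma_n/4)^d$.

The spheres of downward jumps are disjoint within $B$, because their values of $D$ lie in the disjoint intervals $(m_{i+1},m_i)$. Now take upward jumps at steps $i<j$, with heights $h$ and $h'$, and let $\rho=\|X_{i+1}-X_{j+1}\|$. Since $X_{j+1}\in A_j$,
$$\rho>\gamma_n\big(D(X_{i+1})-m_j\big)\ge\gamma_nh.$$
It follows that
$$h'\le D(X_{i+1})-m_j+C\rho<2\rho/\gamma_n.$$
Thus $\gamma_n(h+h')/3<\rho$, and these spheres are disjoint too. Each of the two families has at most $2(4/\gamma_n)^dJ(\sigma)$ members, which proves (11).

Let $r=n-N$ and $z=r\gamma_n^d$. If $\Theta(z)=1$ there is nothing to prove. Otherwise take $\lambda\in(\Theta(z),1]$, so that $J(\lambda)\le z$, and put $a=112\lambda$. For $a\le s<1$, Lemma A.3 with $l=\lfloor s/(2\lambda)\rfloor\ge s/(4\lambda)$ gives
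$$J(s/2)\le J(l\lambda)\le e^{1/2}(4\lambda/s)^dz.$$
The right side of (11) is then at most $7r(16\lambda/s)^d\le r(a/s)^d$.

Together with (10), this shows that Lemma A.2 applies to $\xi_i=\min(Z_i,1)/a$ with $p=a$. Hence $P_n\le(4144\lambda)^r$. Let $\lambda\downarrow\Theta(z)$. ∎

**Proof of Theorem 3(b).** Fix $0<\theta<\Theta(\Gamma_n)$. Put $k=\lceil2/\kappa\rceil$, $l=110(k+1)$ and $s=\theta/l$. Then $ks<1$ and $s\ge\kappa\theta/440$. By Lemma A.3,

$$J(s)>l^d\,\Gamma_n/e>8(k+1)5^d\,\Gamma_n.\tag{13}$$

*Choice of layers.* For $0\le\tau<s$ let $v_j=ve^{\tau+js}$. For the finitely many $j\ge1$ with $v_j\le1$, define the layer $E_j=\{v_{j-1}<U\le v_j\}$ and

$$b_j=\operatorname{vol}E_j\ge sv_j/2,\qquad h_j=T(v_j)-T(v_{j-1}),\qquad c_j=b_j\big(\sqrt d/h_j\big)^d.$$

A change of variables gives $J(s)=\int_0^s\sum_jv_j(\sqrt d/h_j)^d\,d\tau$. By (13), we can fix $\tau$ so that $\sum_jc_j>4(k+1)5^d\Gamma_n$.

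Call $j$ *good* if $v_{j+k}>1$ or $h_j\le\kappa(h_{j+1}+\dots+h_{j+k})$. If $j$ is not good, then $h_j$ exceeds twice the mean of the next $k$ heights. Since $b_j$ increases with $j$, convexity gives
$$c_j\le\frac1{2k}(c_{j+1}+\dots+c_{j+k}).$$
If all $c_j$ are finite, summing shows that the good indices carry at least half of $\sum c_j$. If some $c_j$ is infinite, then $h_j=0$ and this $j$ is good. In either case, the good indices in some residue class modulo $k+1$ form a set $\mathcal J$ with

$$\sum_{j\in\mathcal J}c_j>2\cdot5^d\,\Gamma_n.\tag{14}$$

Put $W_j=E_j\cup\{U>v_{j+k}\}$. These sets lie in $\{D>\epsilon\}$, and $W_j\subseteq W_{j'}$ whenever $j'<j$ and both belong to $\mathcal J$.

*A failing trajectory.* Let $r_i(j)$ be the number of points $X_1,\dots,X_i$ in $E_j$. Retire the index $j\in\mathcal J$ at the first time $i\ge1$ with $2\cdot5^dr_i(j)\gamma_i^d>c_j$. Since $\{\gamma_i\}$ is nonincreasing, an index retired by time $n$ satisfies
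$$c_j<2\cdot5^d\sum_{i\le n:\,X_i\in E_j}\gamma_i^d.$$
The layers are disjoint, so by (14) not all indices are retired by time $n$. For $0\le i<n$, let $j(i)$ be the largest index of $\mathcal J$ not retired by time $i$. It is determined by the past and is nonincreasing in $i$.

Suppose that $X_{i'+1}\in W_{j(i')}$ for all $i'<i$, and write $j=j(i)$. Then $X_1,\dots,X_i\in W_j$, so $m_i\ge T(v_j)-h_j$. We show that at least half of $E_j$ is still available.

The spheres centered in $E_j$ have radii at most $\gamma_ih_j$. The unit sphere has volume at most $(2\pi e/d)^{d/2}\le(5/\sqrt d)^d$. As $j$ is not retired, these spheres cover a volume of at most
$$r_i(j)\big(5\gamma_ih_j/\sqrt d\big)^d\le b_j/2.$$

Any other center $X$ has $U(X)>v_{j+k}$. Since $j$ is good, $D(X)\ge T(v_j)+h_j/\kappa$. By (9), each $y\in B$ interior to its sphere satisfies
$$D(y)>\kappa D(X)+(1-\kappa)m_i\ge T(v_j),$$
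and so $y\notin E_j$.

Thus $\operatorname{vol}(A_i\cap W_j)\ge b_j/2$, while $\operatorname{vol}(B\setminus W_j)\le v_{j+k}-b_j$. Consequently

$$\mathbf P\{X_{i+1}\in W_j\mid\text{past}\}\ge\frac{b_j}{2v_{j+k}}\ge\frac s{4e}\ge\frac{\kappa\theta}{5000}.$$

Multiply over $i=0,\dots,n-1$ and let $\theta\uparrow\Theta(\Gamma_n)$. Finally, (6) follows from (b) and from (a) with $N=0$. ∎

**Proof of the Corollary.** The monotone function $T$ is differentiable almost everywhere. Put $\psi(u)=uT'(u)$. Fatou's lemma gives $\liminf_{s\to0}s^dJ(s)\ge d^{d/2}H$. On the other hand,
$$T(u)-T(ue^{-s})\ge\int_0^s\psi(ue^{-t})\,dt.$$
Jensen's inequality and the substitution used in Lemma A.3 then give $s^dJ(s)\le e^sd^{d/2}H$. Hence $s^dJ(s)\to d^{d/2}H$. Since $J$ is monotone,
$$z^{1/d}\,\Theta(z)\to\sqrt d\,H^{1/d}\qquad(z\to\infty).$$
Apply Theorem 3 with $N=0$, using $n\gamma_n^d\le\Gamma_n\le An\gamma_n^d$. ∎

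**Proof of Theorem 4.** Fix $0<\epsilon'<\epsilon$, $0<\beta<1$ and $0<h<\min(\epsilon',\epsilon-\epsilon')$. By compactness, $Q$ and all the $Q_\lambda$ have a common modulus of continuity. Hoeffding's inequality [7], applied on a sufficiently fine finite net, gives constants $c,c'>0$ with

$$\mathbf P\{\sup_B|Q_\lambda-Q|>h/4\}\le c'e^{-c\lambda}.$$

Let $\mathcal E_n$ be the event that $\sup_B|Q_{\lambda_i}-Q|\le h/4$ for all $\lceil\beta n\rceil\le i\le n$. Since $\lambda_i/i\to\infty$, we have $\mathbf P\{\mathcal E_n^c\}^{1/n}\to0$.

Condition on a sequence $Y_1,Y_2,\dots$ in $\mathcal E_n$. At these times $i$ the radii are at most $\gamma_i(\Omega+h/2)$, so $A_i\supseteq\{D<m_i-h\}$ once $n$ exceeds a nonrandom bound. Moreover $D(X_n^*)\le m_n+h/2$, so failure implies $m_n>\epsilon'$.

Apply Lemma A.1 with $\epsilon'$ in place of $\epsilon$ and $N=\lceil\beta n\rceil$. Since $L_n=o(n)$,

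$$\limsup_nP_n^{1/n}\le\big(1-(1-\sigma)(1-\pi_h)\big)^{1-\beta}.$$

Letting $\sigma$, $h$ and $\beta$ tend to zero gives the bound $p_{\epsilon'}$. As $\epsilon'\uparrow\epsilon$, the volume of $\{\epsilon'<D<\epsilon\}$ tends to zero. Hence $p_{\epsilon'}$ decreases to $\sup_{t\ge\epsilon}\operatorname{vol}\{D=t\}/V(t)$. ∎
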